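# On the uniqueness of tree-reweighted max-product beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed point of tree-reweighted max-product (TRW) message-passing, the trees agree on a min-marginal, or belief, at every node. For binary pairwise energies, Kolmogorov and Wainwright [6] showed that the signs of these beliefs identify part of an optimal configuration. We ask whether their values are determined by the problem. For binary variables they are: given the tree weights, all fixed points have the same node beliefs, although their messages may differ. First, we characterize the beliefs as a lexicographic optimum. This result extends to higher-order subproblems that are each submodular after complementing some variables. Second, for binary pairwise energies, we find exactly which positive reweightings guarantee uniqueness, and show that within this range larger edge weights never weaken a belief. Third, we compute these beliefs in strongly polynomial time and, for submodular energies, determine their worst-case ratio to the true min-marginals. A single node with three labels can destroy uniqueness, even for a submodular energy.

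## 1 Introduction

Tree-reweighted max-product message-passing [12, 5] bounds the minimum energy of a Markov random field from below by splitting the energy among a collection of trees. Besides the bound, it returns an approximate min-marginal at each node. For binary variables, this is one number $b_s$. Its sign selects a label, and its magnitude expresses confidence in that label.

Kolmogorov and Wainwright [6] proved that, for binary pairwise energies, every fixed point attains the optimum of the underlying linear program (LP), and that the labels selected by nonzero beliefs are correct. Their Corollary 1 also gives the magnitudes a meaning: a belief yields a lower bound on the energy that is lost by choosing the other label. However, the dual LP usually has many optimal solutions, and they give different bounds of this kind. Which of them does message-passing find, and does the answer depend on the initialization or the schedule?

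This paper answers the question for binary variables. First, we prove that all fixed points with given tree weights have the same node beliefs. Among the optimal ways of distributing the unary terms, a fixed point makes the weakest nonzero belief as strong as possible, then the second weakest, and so on (Theorem 1). Second, for pairwise energies and arbitrary positive node and edge weights, we give a necessary and sufficient condition for uniqueness, under which the beliefs are monotone in the edge weights (Theorem 2). Thus the choice of trees, which has no effect on the bound, has a definite effect on the confidence at each node. Third, under the same condition, we obtain the beliefs exactly from minimum cuts (Theorem 3). For submodular energies and weights arising from trees, we also prove a sharp converse to the corollary of [6] (Theorem 4).

Earlier work addresses the existence of fixed points, convergence, and the value of the bound. Voráček and Werner [11] proved that min-sum diffusion and max-marginal averaging converge to some fixed point. Weiss et al. [14] showed that zero-temperature limits of convex sum-product are max-product fixed points. Neither result identifies the limit, and we know of no earlier uniqueness theorem for these beliefs on graphs with cycles. Exact min-marginals of submodular energies can be found by graph cuts [4], but in general they differ from the TRW beliefs. The closest precedent for Theorem 1 lies in game theory: Maschler, Peleg and Shapley [8] proved that the kernel of a convex game, which is defined by local balance conditions, consists only of the lexicographically optimal nucleolus. Our level-by-level arguments follow this idea and Fujishige's lexicographically optimal bases [2]. The doubling construction in Section 4 is standard in roof duality [3, 1] and in the study of graph covers [10].

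Section 2 fixes notation, and Section 3 describes fixed points and the averaging updates that reach them. The main results are stated and proved in Section 4. Section 5 gives examples that show their limits, and Section 6 concludes.

## 2 Preliminaries

**Energy functions:** Let $G=(V,\mathcal E)$ be a graph with $n$ nodes. Up to an additive constant, every binary pairwise energy has a unique expression

$$E(\mathbf x)=\sum_{s\in V}h_sx_s+\sum_{(s,t)\in\mathcal E}J_{st}\,[x_s\ne x_t],\qquad \mathbf x\in\{0,1\}^V, \tag{1}$$

where $[\cdot]$ is an indicator. We write $J_{st}=\eta_{st}w_{st}$ with $w_{st}\ge0$ and $\eta_{st}=\pm1$, taking $\eta_{st}=1$ when $J_{st}=0$.

A configuration is identified with its set of nodes labeled 1. For node sets $A$ and $B$, we write $h(A)=\sum_{s\in A}h_s$, let $\mathcal E(A)$ be the set of edges inside $A$, and let $w(A,B)$ be the total weight of the edges between $A$ and $B$.

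**Submodular and switchable functions:** A function $f$ is *submodular* if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$. Its minimizers are then closed under union and intersection. The energy (1) is submodular exactly when all $J_{st}\ge0$.

We call $f$ *switchable* if it becomes submodular after some of its variables are complemented. Every binary pairwise energy on a tree is switchable: move outward from a root, and complement a node whenever this is needed to make the coupling with its parent nonnegative.

**Min-marginals:** For a function $f$ of binary variables, define

$$\Phi_{s;j}(f)=\min_{\mathbf x:\,x_s=j}f(\mathbf x),\qquad b_s(f)=\Phi_{s;1}(f)-\Phi_{s;0}(f).$$

Edge min-marginals are defined in the same way, by fixing both endpoints.

## 3 Tree-reweighted message-passing

**Decompositions:** A *decomposition* of an energy is an identity $E=\sum_T\omega_Tf_T$. Here $T$ ranges over finitely many subproblems, the weights $\omega_T$ are positive, and $f_T$ depends on a set of nodes $V(T)$. We assume that these sets cover $V$, and put $\rho_s=\sum_{T:\,s\in V(T)}\omega_T$. Each decomposition gives the lower bound $\sum_T\omega_T\min f_T$.

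A *reparameterization* replaces $f_T$ by

$$f_T'(\mathbf x)=f_T(\mathbf x)+\sum_{s\in V(T)}\lambda_{T,s}x_s,\qquad\text{where}\quad\sum_{T:\,s\in V(T)}\omega_T\lambda_{T,s}=0\quad\text{for all }s. \tag{2}$$

A decomposition is a *fixed point* if, for each node $s$, the number $b_s(f_T)$ is the same for all subproblems containing $s$. This common value $b_s$ is the *belief* at $s$.

**Tree decompositions:** In TRW, the subproblems are trees that cover all nodes and edges. Let $\rho_{st}$ be the total weight of the trees containing edge $(s,t)$. A probability distribution over spanning trees has $\rho_s=1$. Min-sum diffusion [15] uses the single nodes and single edges as its trees.

At a TRW fixed point, the trees agree, up to constants, on both node and edge min-marginals [12, 5]. In a tree, the min-marginal of an edge is that edge's term plus functions of the individual endpoints. Agreement therefore forces every tree containing $(s,t)$ to have the same coupling there, namely $J_{st}/\rho_{st}$. Consequently, for given weighted trees, all TRW fixed points are reparameterizations of one another, up to additive constants.

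**Message equations:** Let $\langle a\rangle_w=\max(-w,\min(a,w))$. Express each message as the difference of its two entries, multiplied by $\rho_{st}$. The fixed-point equations of reweighted max-product then read

$$\mu_{t\to s}=\eta_{st}\langle\rho_{st}b_t-\mu_{s\to t}\rangle_{w_{st}},\qquad \rho_sb_s=h_s+\sum_{t:\,(s,t)\in\mathcal E}\mu_{t\to s}. \tag{3}$$

They make sense for arbitrary positive weights $\rho_s,\rho_{st}$. A solution always exists, by Brouwer's theorem on the box $|\mu_{t\to s}|\le w_{st}$.

When the weights come from trees, a solution of (3) gives a fixed point with beliefs $b$. Give tree $T$ the couplings $J_{st}/\rho_{st}$ and the unary coefficients $b_s-\sum_t\mu_{t\to s}/\rho_{st}$, where $t$ ranges over the neighbors of $s$ in $T$. The second equation in (3) shows that this is a decomposition of $E$. The first shows that the numbers $\mu_{t\to s}/\rho_{st}$ are the ordinary min-sum messages on $T$.

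**Node averaging:** Averaging at $s$ is the reparameterization that changes only the coefficients of $x_s$, and replaces each $b_s(f_T)$ by the weighted mean of these numbers. The sequential algorithm TRW-S [5], run with each edge in a single chain, consists of such steps. The next statement adapts the potential argument of Voráček and Werner [11] to this update.

**Proposition 1.** *If every node is averaged infinitely often, then the decomposition converges, up to additive constants, to a fixed point.*

*Proof.* Up to constants, averaging at $s$ consists of one half-step for each label $j$. Let $M_T=\Phi_{s;j}(f_T)$, and let $a$ be the weighted mean of the $M_T$. The half-step adds $a-M_T$ to every value $f_T(\mathbf x)$ with $x_s=j$.

List all $K$ values of all subproblems. Their minimum never decreases, and $\sum_T\omega_Tf_T$ is unchanged, so the list stays bounded. Put $d=a-\min_TM_T$. In one half-step, no entry moves by more than $\gamma d$, where $\gamma=\max_s\rho_s/\min_T\omega_T$.

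Let $S_k$ be the sum of the $k$ smallest entries. Suppose that $r$ entries lie below $a$ after the half-step. None of these was modified, so $S_1,\dots,S_r$ do not decrease, and $S_{r+1}$ increases by at least $d$. Each later $S_k$ decreases by at most $K\gamma d$. With $\epsilon=1/(4K\gamma)$, the bounded quantity $\sum_k\epsilon^kS_k$ thus increases by at least $\epsilon^Kd/2$.

Hence the values of $d$ have a finite sum, and the list converges. Agreement holds at each node infinitely often, so it holds in the limit. □

## 4 Uniqueness properties

Throughout this section we make the following assumptions:

**A1.** All variables are binary.

**A2.** Every subproblem of a decomposition is switchable. The set of complemented variables may depend on the subproblem.

For tree decompositions, A2 follows from A1. No submodularity is assumed of $E$ itself. We begin with a property of a single subproblem.

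**Lemma 1.** *Let $f$ be switchable, and put $b_s=b_s(f)$, $\sigma_s=\operatorname{sign}b_s$ and $z_s=(1-\sigma_s)/2$. The nodes with $b_s\ne0$ can be partitioned into clusters, each with a constant value of $|b_s|$ called its level, so that the following hold for every $f'(\mathbf x)=f(\mathbf x)+\lambda\cdot\mathbf x$. Write $\lambda[C]=\sum_{t\in C}\sigma_t\lambda_t$.*

*(a) $\min f'\le\min f+\lambda\cdot z$.*

*(b) If equality holds in (a), then $b_s(f')=0$ when $b_s=0$, and $\sigma_sb_s(f')\ge0$ otherwise.*

*(c) Suppose that equality holds in (a), and that $\lambda[C']=0$ for all clusters $C'$ of lower level than a cluster $C$. Then $\sigma_sb_s(f')\le|b_s|+\lambda[C]$ for all $s\in C$.*

*Proof.* The statements are invariant under complementing a variable. We may therefore assume that $f$ is submodular and that $\min f=0$.

The smallest and largest minimizers of $f$ are $X_0=\{s:b_s<0\}$ and $X_1=\{s:b_s\le0\}$. The vector $z$ is the average of their indicator vectors, which proves (a). Equality in (a) forces both sets to minimize $f'$, which proves (b).

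For (c), it suffices to treat the nodes with $b_s>0$, since complementing all variables preserves submodularity. Define $g(A)=f(X_1\cup A)$ for $A$ disjoint from $X_1$. Submodularity gives $f(Y\cup X_1)\le f(Y)$ for every $Y$, so

$$b_s=\min\{g(A):s\in A\}.$$

Let $A_s$ be the largest set attaining this minimum. If $t\in A_s$, then $b_t\le g(A_s)=b_s$. Moreover, $t\in A_s\cap A_t$ gives

$$g(A_s\cup A_t)\le g(A_s)+g(A_t)-g(A_s\cap A_t)\le g(A_s),$$

so $A_t\subseteq A_s$. If also $b_t=b_s$, then $A_s$ attains the minimum for $t$, and hence $A_t=A_s$.

Place $s$ and $t$ in the same cluster when $A_s=A_t$. We have shown that $A_s$ is the union of the cluster $C$ of $s$ and some clusters of strictly lower level. Since $X_1$ minimizes $f'$ and does not contain $s$,

$$b_s(f')\le f'(X_1\cup A_s)-f'(X_1)=b_s+\sum_{t\in A_s}\lambda_t=b_s+\lambda[C].\qquad\square$$

**Uniqueness of the beliefs:** We now show that a fixed point balances confidence among the nodes as evenly as the subproblems allow.

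**Theorem 1.** *Assume A1 and A2. Let $(f_T)$ be a fixed point with beliefs $b$, and put $\sigma_s=\operatorname{sign}b_s$ and $V^{\rm fix}=\{s:b_s\ne0\}$.*

*(a) The fixed point maximizes the lower bound over all reparameterizations (2).*

*(b) For any reparameterization $(f_T')$ that also maximizes the bound, define*

$$c_s=\min_{T:\,s\in V(T)}\sigma_sb_s(f'_T),\qquad s\in V^{\rm fix}.$$

*Either $c_s=|b_s|$ for all $s\in V^{\rm fix}$, or the increasing rearrangement of $(c_s)$ is lexicographically smaller than that of $(|b_s|)_{s\in V^{\rm fix}}$.*

*(c) Every reparameterization that is a fixed point has the same beliefs $b$.*

For trees, part (a) is contained in [6, Theorem 4]. Parts (b) and (c) are the new assertions.

*Proof.* Apply Lemma 1 to each subproblem. The clusters depend on $T$, but $z_s$ and the level of each node do not. By (2), we have $\sum_T\omega_T\lambda_T\cdot z=0$. Summing Lemma 1(a) proves (a), and shows that a maximizer $(f_T')$ attains equality in every subproblem.

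For (b), take the levels in increasing order. Suppose that $\lambda_T[C]=0$ for every cluster of level below $u$ in every subproblem, and that $c_s\ge u$ for every node of level $u$. Lemma 1(c) gives $\lambda_T[C]\ge0$ for all clusters of level $u$. On the other hand,

$$\sum_T\omega_T\sum_{C\text{ of level }u}\lambda_T[C]=\sum_{s:\,|b_s|=u}\sigma_s\sum_{T:\,s\in V(T)}\omega_T\lambda_{T,s}=0.$$

All these cluster sums therefore vanish. A second use of Lemma 1(c) shows that $c_s=u$ throughout level $u$, and the induction continues.

If the induction passes through all levels, then $c=|b|$ on $V^{\rm fix}$. Otherwise, it stops at a level $u$ containing a node with $c_s<u$. In that case, $c$ contains all the entries of $|b|$ that lie below $u$, and at least one further entry below $u$. Its increasing rearrangement is lexicographically smaller.

For (c), let $(f'_T)$ be a fixed point with beliefs $b'$. Both fixed points maximize the bound. Lemma 1(b), applied in both directions, shows that $b$ and $b'$ have the same signs. Hence $c=|b'|$ on $V^{\rm fix}$. If $b\ne b'$, part (b) would make each rearrangement lexicographically smaller than the other. □

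**Corollary 1.** *Fix a binary pairwise energy and a weighted collection of trees.*

*(a) All TRW fixed points and all solutions of (3) have the same node beliefs $b$.*

*(b) Start from any tree decomposition with couplings $J_{st}/\rho_{st}$, and average each node infinitely often, in any order. Then $b_s(f_T)\to b_s$ for all $T$ and all $s\in V(T)$.*

*(c) For a distribution over spanning trees, let $\tau^\epsilon$ be the pseudomarginals of tree-reweighted sum-product [13] for the energy $E/\epsilon$. Then $\epsilon\log\big(\tau^\epsilon_s(0)/\tau^\epsilon_s(1)\big)\to b_s$ as $\epsilon\to0$.*

*Proof.* Parts (a) and (b) combine Theorem 1 with Section 3. For (c), we use the zero-temperature argument of [14]. The scaled sum-product messages satisfy (3), with $\langle\cdot\rangle_{w_{st}}$ replaced by a function that is bounded by $w_{st}$ in absolute value and differs from it by at most $\rho_{st}\epsilon\log2$. Every limit point therefore solves (3), and (a) applies. □

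**Dependence on the weights:** For the rest of this section, the energy is pairwise and the weights in (3) are arbitrary positive numbers. Write $\rho(\cdot)$ for the total weight of a set of nodes or of edges. The relevant condition is

$$\kappa(A):=\rho(A)-\rho(\mathcal E(A))>0\qquad\text{for all nonempty }A\subseteq V. \tag{4}$$

Weights arising from trees satisfy (4). Indeed, $\kappa(A)$ is then the weighted sum, over the trees, of the number of components that each tree induces on $A$.

We can reduce to nonnegative couplings by doubling the graph. Replace each node $s$ by two copies $s^\pm$, with fields $\pm h_s$. Replace each edge by the two edges $(s^\varepsilon,t^{\varepsilon\eta_{st}})$, $\varepsilon=\pm$, with coupling $w_{st}$. All copies keep their weights $\rho$. A solution of (3) lifts to the double by setting

$$b_{s^\varepsilon}=\varepsilon b_s,\qquad \mu_{t^{\varepsilon\eta_{st}}\to s^\varepsilon}=\varepsilon\mu_{t\to s}.$$

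Condition (4) also lifts. Given a node set of the double, let $A_i$ consist of the nodes with at least $i$ copies in it. The set's value of $\kappa$ is at least $\kappa(A_1)+\kappa(A_2)$.

**Lemma 2.** *Consider a solution of (3) and an edge $(s,t)$ with coupling $w\ge0$. Put $p=\rho_{st}b_t$ and $q=\rho_{st}b_s$.*

*(a) We have $\langle p-w\rangle_w\le\mu_{t\to s}\le\langle p+w\rangle_w$. The lower bound is attained if $p<q$, and the upper bound if $p>q$.*

*(b) If $p,q\ge0$, then $\mu_{t\to s}+\mu_{s\to t}=\min(p,q,2w)$.*

*Proof.* The bounds in (a) follow from $|\mu_{s\to t}|\le w$. Let $S=\mu_{t\to s}+\mu_{s\to t}$. By (3), $p>S$ implies $\mu_{t\to s}=w$, and $p<S$ implies $\mu_{t\to s}=-w$. The same holds for $q$ and $\mu_{s\to t}$.

If $p>q$, then either $q<S$, so that $\mu_{s\to t}=-w$, or $p>S$, so that $\mu_{t\to s}=w$. In both cases the upper bound is attained. The case $p<q$ is symmetric.

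For (b), if $S>\min(p,q)\ge0$, then one message equals $-w$, which contradicts $S>0$. Thus $S\le\min(p,q,2w)$. If $S<\min(p,q)$, both messages equal $w$. □

Suppose now that all couplings are nonnegative, and that $b\ge0$ on a set $A$. Summing the node equations over $A$ and using Lemma 2(b) gives

$$\Psi_A(b):=\sum_{s\in A}\rho_sb_s-\sum_{(s,t)\in\mathcal E(A)}\min(\rho_{st}b_s,\rho_{st}b_t,2w_{st})=h(A)+\sum_{s\in A,\ t\notin A}\mu_{t\to s}. \tag{5}$$

Let $A_u=\{s\in A:b_s>u\}$. Integrating over levels, we obtain

$$\Psi_A(b)=\int_0^\infty\kappa_u(A_u)\,du,\qquad \kappa_u(B):=\rho(B)-\sum_{e\in\mathcal E(B):\ \rho_eu<2w_e}\rho_e\ \ge\ \kappa(B). \tag{6}$$

We write $\Psi_A(v)$ for the value of $\Psi_A$ at the constant vector $v\ge0$. Under (4), equation (6) shows that

$$b\ge v\text{ on }A\quad\Longrightarrow\quad\Psi_A(b)\ge\Psi_A(v),\ \text{ with equality only if }b\equiv v\text{ on }A. \tag{7}$$

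**Lemma 3.** *Assume (4) and nonnegative couplings. For any solution of (3), the set $N=\{s:b_s\le0\}$ is the largest minimizer of $E$. In particular, neither $N$ nor $P=V\setminus N$ depends on the weights.*

*Proof.* By Lemma 2(a), messages from $N$ to $P$ equal $-w_{st}$, and messages from $P$ to $N$ equal $w_{st}$. For nonempty $A\subseteq P$, equations (5) and (7) give

$$0<\Psi_A(b)\le h(A)+w(A,P\setminus A)-w(A,N)=E(N\cup A)-E(N). \tag{8}$$

The same calculation for the solution $(-b,-\mu)$ with fields $-h$ gives $E(N\setminus A)\ge E(N)$ for $A\subseteq N$. By submodularity, every $Y$ satisfies

$$E(Y)\ge E(Y\cup N)+E(Y\cap N)-E(N)\ge E(Y\cup N)\ge E(N).$$

The last inequality is strict unless $Y\subseteq N$. □

**Theorem 2.** *Fix a graph with positive node and edge weights $\rho$.*

*(a) The beliefs in (3) are unique for every binary pairwise energy if and only if (4) holds.*

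*(b) Suppose that $\rho$ and $\rho'$ both satisfy (4), with $\rho'_s=\rho_s$ for all nodes and $\rho'_{st}\ge\rho_{st}$ for all edges. For any binary pairwise energy, the corresponding beliefs have the same signs, and $|b'_s|\ge|b_s|$ at every node.*

*Proof.* We prove (b) for arbitrary solutions $(b,\mu)$ and $(b',\mu')$. Taking $\rho'=\rho$ then gives sufficiency in (a).

Pass to the double. By Lemma 3, both solutions have the same positive set $P$, and it suffices to prove $b'\ge b$ on $P$. Suppose that $D=\{s\in P:b'_s<b_s\}$ is nonempty. Let $v=\min_Db'>0$ and $A=\{s\in D:b'_s=v\}$. We claim that $\mu'_{t\to s}\ge\mu_{t\to s}$ on every edge with $s\in A$ and $t\notin A$. There are three cases.

- If $t\in N$, both messages equal $-w_{st}$.
- If $b'_t>v$, then $\mu'_{t\to s}=w_{st}$.
- Otherwise $0<b'_t\le v$. Since $t\notin A$, we have $t\notin D$, and so $0<b_t\le b'_t\le v<b_s$. Lemma 2(a) gives
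$$\mu_{t\to s}=\langle\rho_{st}b_t-w_{st}\rangle_{w_{st}}\le\langle\rho'_{st}b'_t-w_{st}\rangle_{w_{st}}\le\mu'_{t\to s}.$$

Let $\Psi'$ be defined using $\rho'$. We reach the contradiction

$$\Psi'_A(v)=\Psi'_A(b')\ge\Psi_A(b)>\Psi_A(v)\ge\Psi'_A(v).$$

Here the first inequality follows from (5) and the claim, the second from (7), and the third from $\rho'_{st}\ge\rho_{st}$.

For necessity in (a), take a minimal nonempty set $A$ with $\kappa(A)\le0$, and put $\gamma=\rho(A)/\rho(\mathcal E(A))\le1$. Every $B\subseteq A$ satisfies $\gamma\rho(\mathcal E(B))\le\rho(B)$, with equality for $B=A$. By the weighted form of Hall's theorem, there are numbers $\alpha_{t\to s}\ge0$ on the edges of $\mathcal E(A)$ such that

$$\alpha_{t\to s}+\alpha_{s\to t}=\gamma\rho_{st},\qquad\sum_t\alpha_{t\to s}=\rho_s\quad(s\in A).$$

Set $J_{st}=\gamma\rho_{st}/2$ on $\mathcal E(A)$ and $h_s=\rho_s-\sum_{t\in A}J_{st}$ on $A$. Set all other parameters, messages and beliefs to zero. Then (3) has one solution with $b\equiv1$ on $A$ and $\mu_{t\to s}=J_{st}$. It has another with $b\equiv0$ and $\mu_{t\to s}=J_{st}-\alpha_{t\to s}$. □

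**Remarks:** For $\rho_s=1$ and $\rho_{st}\le1$, Loh and Wibisono [7] showed that the reweighted Bethe entropy is concave exactly when (4) holds with weak inequalities. Thus concavity alone does not ensure unique max-product beliefs. For ordinary max-product, where all weights equal 1, condition (4) holds only on forests.

**Exact computation:** The beliefs can be found without passing messages, one level at a time.

**Theorem 3.** *For a binary pairwise energy and weights satisfying (4), all with rational entries, the beliefs can be computed in strongly polynomial time by a sequence of minimum cut computations.*

*Proof.* Work on the double, where it suffices to find the positive beliefs. One minimum cut finds $N$ and $P$, by Lemma 3.

We maintain a set $R\subseteq P$, initially $P$, such that the beliefs on $P\setminus R$ are known and are strictly smaller than those on $R$. By Lemma 2(a), all messages entering $R$ are known. For $s\in R$ and $A\subseteq R$, define

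$$g_s=h_s+\sum_{t\notin R}\mu_{t\to s}=h_s-w(\{s\},N)+\sum_{t\in P\setminus R}\langle\rho_{st}b_t-w_{st}\rangle_{w_{st}},$$

$$F_u(A)=g(A)+w(A,R\setminus A)-\Psi_A(u).$$

Let $v=\min_Rb$ and $L=\{s\in R:b_s=v\}$. Equations (5) and (7) give

$$\Psi_A(v)\le\Psi_A(b)\le g(A)+w(A,R\setminus A).$$

The first inequality is strict unless $A\subseteq L$. Both are equalities for $A=L$, since the messages from $R\setminus L$ to $L$ equal $w_{st}$. Also, $F_u(A)$ is strictly decreasing in $u$ when $A$ is nonempty. It follows that

$$v=\max\{u\ge0:\ \min_{A\subseteq R}F_u(A)\ge0\},\qquad L=\text{the largest minimizer of }F_v. \tag{9}$$

We record the belief $v$ on $L$, remove $L$ from $R$, and repeat. There are at most $n$ rounds.

It remains to solve (9). An edge inside $R$ contributes $0$, $w_e$ or $\min(\rho_eu,2w_e)$ to $F_u(A)$, according to whether zero, one or two of its endpoints lie in $A$. Thus $F_u$ is a submodular pairwise function, and one minimum cut minimizes it. Binary search over the numbers $2w_e/\rho_e$ finds an interval containing $v$ on which

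$$F_u(A)=\alpha(A)-u\beta(A),\qquad \beta(A)\ge\kappa(A)>0\quad(A\ne\emptyset).$$

Hence $v=\min_{A\ne\emptyset}\alpha(A)/\beta(A)$. Both $\alpha$ and $\beta$ are linear in the 0–1 vector that records the nodes of $A$, the edges inside $A$, and the edges leaving $A$.

Radzik [9] proved that Newton's method optimizes such a ratio in a number of iterations polynomial in the length of the vector. Each iteration here minimizes one function $F_u$. We start at the right endpoint of the interval, or at $\alpha(R)/\beta(R)$ if the interval is unbounded. The iterates decrease to $v$, so they remain in the interval.

Finally, scale the inputs to integers. Each round multiplies the common denominator of the beliefs by one integer $\beta(L)$, which is at most the total node weight. All numbers therefore have polynomial length. □

**Accuracy for submodular energies:** The inequality $\rho_s|b_s|\le|b_s(E)|$ below is Corollary 1 of [6]. The opposite inequality shows how much a belief can understate the true min-marginal difference.

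**Theorem 4.** *Let $G$ be connected, let the weights arise from a collection of trees, and let the binary pairwise energy $E$ be submodular. Put*

$$\Lambda=\rho(V)-\min_F\rho(F),$$

*where $F$ ranges over the edge sets of spanning trees of $G$. Then $b_s$ and $b_s(E)$ have the same sign, and*

$$\rho_s|b_s|\le|b_s(E)|\le\Lambda\,|b_s|.$$

*For every such graph and weights, neither constant can be improved.*

*Proof.* Lemma 3, applied also with all labels complemented, shows that the signs agree. Assume $b_s>0$, the negative case being symmetric.

The restriction of $N$ to each tree minimizes that tree's energy. Forcing $x_s=1$ raises the minimum by $b_s$ in every tree containing $s$. This proves the lower bound.

For the upper bound, let $A$ be the set of nodes reachable from $s$ by steps $r\to t$ along edges, subject to

$$0<b_t\le b_r\qquad\text{and}\qquad\rho_{rt}b_t<2w_{rt}.$$

On an edge with $r\in A$ and $t\in P\setminus A$, either $b_t>b_r$ or $\rho_{rt}b_t\ge2w_{rt}$. In both cases, Lemma 2(a) gives $\mu_{t\to r}=w_{rt}$. The second inequality in (8) is therefore an equality, and

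$$b_s(E)\le E(N\cup A)-E(N)=\int_0^{b_s}\kappa_u(A_u)\,du.$$

For $u<b_s$, the paths defining $A$ connect $A_u$ through edges with $\rho_eu<2w_e$. Hence $\kappa_u(A_u)\le\rho(A_u)-\rho(F')$ for some tree $F'$ spanning $A_u$. Attaching a new node $t$ by an edge $e$ changes this expression by $\rho_t-\rho_e\ge0$. Extending $F'$ to a spanning tree of $G$ shows that $\kappa_u(A_u)\le\Lambda$, as required.

The lower bound is attained when all couplings vanish. For the upper bound, let $F$ be a minimum spanning tree for $\rho$. Put a large coupling on each edge of $F$, put zero couplings elsewhere, and set $h_s=\rho_s-\frac12\sum_{t:\,(s,t)\in F}\rho_{st}$. Then (3) is solved by $b\equiv1$, with messages $\rho_{st}/2$ on $F$ and zero elsewhere. For large enough couplings, the constant configurations attain all the node min-marginals, so $b_s(E)=h(V)=\Lambda$. □

## 5 Examples

Three exact calculations show what the preceding results do and do not imply.

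**Messages on a cycle:** Take a cycle of length $n$ with constant field $h>0$ and constant coupling $w\ge nh$. Let $\rho_s=1$ and $\rho_{st}=\rho\le1-1/n$. Equations (3) are solved by $b_s=h/(1-\rho)$, with all messages equal to $\rho b_s/2$.

Decomposing into single edges gives $\rho=1/2$ and belief $2h$. The uniform distribution on spanning trees gives $\rho=1-1/n$ and belief $nh$, which is the true min-marginal difference. Adding a small constant to all clockwise messages, and subtracting it from all counterclockwise messages, gives another solution. So uniqueness does not extend from the beliefs to the messages.

**Three labels:** The optimality of fixed points for submodular energies extends to larger ordered label sets [15]. Uniqueness does not.

**Proposition 2.** *There is a submodular energy on a triangle, with one ternary and two binary nodes, whose TRW fixed points for the uniform distribution on spanning trees have a continuum of different node beliefs. At each of these fixed points, all three trees have the same unique minimizer.*

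*Proof.* Let nodes $r,s,t$ have labels $i\in\{0,1,2\}$ and $j,k\in\{0,1\}$. Put

$$D_1=j-[i\ge1],\qquad D_2=[i=2]-k,\qquad D_3=k-j,$$

and define the energy by

$$3E=3[i\ge1]+j-k+10\,(|D_1|+|D_2|+|D_3|).$$

Each pairwise term is submodular in the natural order of the labels. For $0\le\tau\le1$, set

$$B_r=[i\ge1]+2\tau[i=1],\qquad B_s=j,\qquad B_t=k,$$

$$B_{rs}=B_r+5|D_1|+3\tau D_1,\qquad B_{rt}=B_r+5|D_2|+3\tau D_2,\qquad B_{st}=B_s+5|D_3|+3\tau D_3.$$

Each term $5|D|+3\tau D$ is zero when $D=0$ and at least 2 otherwise. It follows that minimizing any edge table over either argument gives the table of the other node.

Assign to each spanning tree the sum of its two edge tables, minus the table of its middle node. The min-marginals of that tree are exactly the tables $B$, and its unique minimizer is $(0,0,0)$. Since $D_1+D_2+D_3=-[i=1]$, the three tree energies sum to

$$2(B_{rs}+B_{rt}+B_{st})-B_r-B_s-B_t=3E.$$

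Thus every $\tau$ gives a fixed point for the same energy, and its belief at $r$ is $(0,\,1+2\tau,\,1)$. □

**Sensitivity:** Unique beliefs can be badly conditioned. Take nodes $a_0,\dots,a_m$, and join $a_{i-1}$ to $a_i$ by two paths of length two. The uniform distribution on spanning trees has $\rho_{st}=3/4$. Give every edge the coupling $w=m+1$.

Prescribe the belief $2i+1$ at $a_i$, and $2i$ at the two nodes between $a_{i-1}$ and $a_i$. Let each node receive the message $w$ from a neighbor of larger belief, and $\frac34b_t-w$ from a neighbor $t$ of smaller belief. These messages satisfy the edge equations in (3), and we choose the fields to satisfy the node equations.

Now increase the field at $a_0$ by $\delta=(8/9)^m$. If the belief at $a_{i-1}$ increases by $\delta_{i-1}$, then the next two beliefs increase by $\frac34\delta_{i-1}$, and the belief at $a_i$ increases by $\frac98\delta_{i-1}$. All increases are at most 1, the order along every edge is preserved, and the message formulas remain valid. By uniqueness, the belief at $a_m$ increases by exactly 1. In contrast, no true min-marginal difference changes by more than $(8/9)^m$.

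## 6 Conclusion

For binary pairwise energies, the node beliefs of TRW depend only on the energy and on the node and edge weights. They are lexicographically optimal, their magnitudes are nondecreasing in the edge weights, and they can be computed exactly by minimum cuts. The confidence certificate of Kolmogorov and Wainwright is therefore a well-defined quantity at fixed points, and for submodular energies we have determined its worst-case accuracy. We have not bounded the rate at which message-passing approaches these beliefs. It also remains open whether switchability is necessary for uniqueness with higher-order binary subproblems.
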